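\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb,times,fullpage,tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ds}{D_{sep}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GF}{\mathcal{G}_F(\PP)}
\newcommand{\GM}{\mathcal{G}_M(\PP)}
\newcommand{\GP}{\mathcal{G}_P(\PP)}

\begin{document}

\begin{center}
{\bf\LARGE Maximum d-Separation Rules for Directed Graphical\\[4pt] Models with Feedback: A Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A directed graph can be learned from conditional independence statements only under an identifiability assumption. For graphs that may contain cycles, Park and Raskutti proposed the maximum d-separation rules (MDR) assumption. Their main theorem places it strictly between faithfulness and P-minimality. In this paper we give a short, self-contained proof of all four parts of that theorem. Our variables are tuples of fair coins, so their conditional independences can be read off from the coins they share. All competing graphs, cyclic or not, are handled by one observation: a node whose variable depends on another variable must have a neighbor. No enumeration of graphs or of edge orientations is needed. The same proof applies to other separation criteria.
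\end{abstract}

\section{Introduction}

Directed graphical models describe causal relationships through the conditional independence (CI) statements that a graph entails. The \emph{causal Markov condition} (CMC) says that these statements hold in the observed distribution. Many inequivalent graphs usually meet this condition, so a further assumption is needed to choose among them. The \emph{causal faithfulness condition} (CFC) \cite{SGS} singles out one equivalence class, but some distributions have no faithful graph. The \emph{P-minimality} assumption \cite{Pearl,Zhang} can always be met, but it may leave several classes.

For directed cyclic graphical (DCG) models, Park and Raskutti \cite{PR} introduced the \emph{maximum d-separation rules} (MDR) assumption, which selects the class that entails the most CI statements. Their main result \cite[Theorem 4.2]{PR} is that MDR is strictly weaker than the CFC and strictly stronger than P-minimality. The two implications follow quickly from the definitions. The work lies in strictness, where one must produce a distribution, determine all its CI statements, and compare all graphs that satisfy the CMC with respect to it.

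The proof in \cite{PR} starts from a list of three CI statements on four variables, used earlier for directed acyclic graphs (DAGs) by Raskutti and Uhler \cite{RU}. It takes as given a distribution with exactly these statements. It also leaves the reader to check which subsets of the list are entailed by some directed graph, a claim about all $2^{12}$ directed graphs on four nodes.

In this paper we choose examples for which both checks take a few lines. Every variable is a tuple of fair coins, and conditional independence reduces to an inclusion between sets of coins. In the main example there are five CI statements, each pairing node $1$ with another node. Node $1$ must have a neighbor, and the three possible neighbors rule out one, two and two of the statements. Hence there is a unique best choice. We never examine the directions of edges in a competing graph, so cycles require no attention. A second example, with a single coin, gives a distribution for which no graph satisfies MDR. This is what part (d) of the theorem asserts. The argument for (d) in \cite{PR} reuses the distribution from part (b), for which an MDR graph exists, and so gives only a P-minimal graph that violates MDR.

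Section~\ref{SecPrior} fixes the definitions and reviews related work. Section~\ref{SecMain} contains the entire proof. The appendix, which is not needed for the theorem, shows that strictly positive distributions can be used at the cost of a slightly longer argument.

\section{Prior work on identifiability assumptions}
\label{SecPrior}

Let $G$ be a directed graph on a finite set $V$. Directed cycles, including those of length two, are allowed but not required. Two distinct nodes joined by an edge are \emph{neighbors}. A \emph{path} is a sequence of distinct nodes, together with an edge of either direction between each two consecutive nodes. An interior node of a path is a \emph{collider} if both of its edges on the path point into it, and a \emph{non-collider} otherwise.

\begin{definition}[d-separation \cite{Spirtes}]
Let $j,k\in V$ be distinct and let $S\subseteq V\setminus\{j,k\}$. A path between $j$ and $k$ is \emph{d-connecting} given $S$ if none of its non-colliders is in $S$ and each of its colliders is in $S$ or has a descendant in $S$. If there is no such path, $G$ \emph{entails the d-separation rule} $(j,k\mid S)$.
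\end{definition}

We identify $(j,k\mid S)$ with $(k,j\mid S)$ and write $\Ds(G)$ for the set of rules entailed by $G$. If $(X_j)_{j\in V}$ has distribution $\PP$, then $CI(\PP)$ is the set of triples $(j,k\mid S)$ such that $X_j$ and $X_k$ are conditionally independent given $X_S=(X_s)_{s\in S}$. The pair $(G,\PP)$ satisfies the CMC if $\Ds(G)\subseteq CI(\PP)$. When $\PP$ is fixed, we then call $G$ \emph{Markovian}. The \emph{Markov equivalence class} $\M(G)$ consists of the graphs $H$ with $\Ds(H)=\Ds(G)$. Equivalently, these are the graphs that are Markovian for the same distributions as $G$ \cite{Richardson}.

\subsection{Faithfulness, P-minimality and MDR assumptions}

\begin{definition}[CFC \cite{SGS}, P-minimality \cite{Pearl}, MDR \cite{PR}]
Fix $\PP$. A Markovian graph $G$ satisfies
\begin{itemize}
\item[(a)] the \emph{CFC} if $\Ds(G)=CI(\PP)$;
\item[(b)] the \emph{P-minimality} assumption if no Markovian $H$ has $\Ds(H)\supsetneq\Ds(G)$;
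\item[(c)] the \emph{MDR} assumption if $|\Ds(H)|<|\Ds(G)|$ for all Markovian $H\notin\M(G)$.
\end{itemize}
The sets of such graphs are denoted by $\GF$, $\GP$ and $\GM$, respectively.
\end{definition}

Each assumption depends on $G$ only through $\Ds(G)$. Moreover, two graphs cannot each entail more rules than the other. Therefore
\begin{equation}
\label{EqClass}
G\in\GM \quad\Longrightarrow\quad \GM=\M(G).
\end{equation}

\subsection{Related results and constructions}

Zhang \cite{Zhang} and Lam \cite{Lam} compare faithfulness with various minimality assumptions for DAGs. Apart from \cite{PR}, the closest work is that of Zhalama et al.\ \cite{Z17,Z19} on \emph{number-of-independencies minimality}, an analogue of MDR in which ties are permitted. For acyclic models, with or without latent variables, they show that it is strictly weaker than the CFC and agrees with the CFC whenever a faithful graph exists. When ties are permitted, any distribution without a faithful graph proves strictness. For MDR one must also show that the maximizing class is unique, and here this must be done among cyclic graphs as well.

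Our ingredients are standard. Deterministic relations are a familiar source of unfaithfulness \cite{SGS}. Building variables from shared independent components is a common device in the theory of CI structures (see e.g.\ \cite{Studeny}), and Lemma~\ref{LemCoins} below is folklore. Three copies of one coin form the usual counterexample to the intersection property of conditional independence (see e.g.\ \cite{Lauritzen}). Our arguments for parts (a) and (c) of the theorem are those of \cite{PR}. What we add is the five-coin example and the reduction of parts (b) and (d) to the existence of a neighbor.

\section{Comparison of MDR to the CFC and P-minimality}
\label{SecMain}

We need one lemma about distributions and one about graphs. Take finitely many independent fair coins, assign a set $C_j$ of them to each node $j$, and let $X_j$ be the tuple of outcomes of the coins in $C_j$. We say that $j$ \emph{sees} these coins. (Reading each tuple as a binary integer makes the variables real-valued.)

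\begin{lemma}
\label{LemCoins}
For such variables, $(j,k\mid S)\in CI(\PP)$ if and only if every coin seen by both $j$ and $k$ is seen by some node of $S$.
\end{lemma}

\begin{proof}
Conditioning on $X_S$ fixes the coins seen by $S$ and leaves the remaining coins independent and fair. If $j$ and $k$ share no remaining coin, then $X_j$ and $X_k$ are functions of disjoint sets of independent coins, so they are independent. If they share one, its outcome is a non-constant function both of $X_j$ and of $X_k$, so they are dependent.
\end{proof}

\begin{lemma}
\label{LemNeighbor}
Let $G$ be Markovian, and suppose that $X_j$ and $X_\ell$ are dependent for some $\ell\ne j$. Then $j$ has a neighbor $k$, and $G$ entails no rule of the form $(j,k\mid S)$.
\end{lemma}

\begin{proof}
If $j$ had no neighbor, $G$ would entail $(j,\ell\mid\emptyset)$, contrary to the CMC. An edge between $j$ and $k$ is a path with no interior nodes, so it is d-connecting given every $S$.
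\end{proof}

We can now prove the theorem of Park and Raskutti.

\begin{theorem}[Theorem 4.2 in \cite{PR}]
\label{ThmMain}
The following hold for DCG models.
\begin{itemize}
\item[(a)] For every $\PP$ with $\GF\ne\emptyset$, we have $\GF=\GM$. If $(G^*,\PP)$ satisfies the CFC, both sets equal $\M(G^*)$.
\item[(b)] For some $(G^*,\PP)$ satisfying the MDR assumption, $\GF=\emptyset$ and $\GM=\M(G^*)$.
\item[(c)] For every $\PP$, we have $\GM\subseteq\GP$.
\item[(d)] For some $(G^*,\PP)$ satisfying the P-minimality assumption, $\GM=\emptyset$ and $\GP\supseteq\M(G^*)$.
\end{itemize}
\end{theorem}

\begin{figure}[!t]
\centering
\begin{tikzpicture}[-latex, state/.style={circle,draw,thick}]
\node[state,label=above:{$(A,B)$}] (n1) at (0,0) {$1$};
\node[state,label={[xshift=-4mm]above:{$(A,B,C,D)$}}] (n2) at (3,0) {$2$};
\node[state,label=right:{$(A,C,E)$}] (n3) at (5.5,0.8) {$3$};
\node[state,label=right:{$(B,D,E)$}] (n4) at (5.5,-0.8) {$4$};
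\path (n2) edge (n1) (n2) edge (n3) (n2) edge (n4) (n3) edge (n4);
\end{tikzpicture}
\caption{The graph $G^*$ for Theorem~\ref{ThmMain} (b), with the coins seen by each node}
\label{FigMain}
\end{figure}

\begin{proof}
We prove the two implications first and then give the two examples.
\begin{itemize}
\item[(a)] Let $G^*\in\GF$. Then $\Ds(G^*)=CI(\PP)$, so $\GF=\M(G^*)$, and every Markovian graph outside $\M(G^*)$ entails a proper subset of $\Ds(G^*)$. Hence $G^*\in\GM$, and \eqref{EqClass} gives $\GM=\M(G^*)$.

\item[(c)] If a Markovian $H$ has $\Ds(H)\supsetneq\Ds(G)$, then $H\notin\M(G)$ and $H$ entails more rules than $G$. Hence $G\notin\GM$.

\item[(b)] Let $A,B,C,D,E$ be independent fair coins, and set
\[
X_1=(A,B),\qquad X_2=(A,B,C,D),\qquad X_3=(A,C,E),\qquad X_4=(B,D,E).
\]
We apply Lemma~\ref{LemCoins}. Any two of the nodes $2,3,4$ share a coin that no other node sees, so these pairs have no CI statement. Coin $A$ is seen by $1,2,3$ and coin $B$ by $1,2,4$. Hence $CI(\PP)$ consists of exactly the following five triples.
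\[
\begin{array}{c|c|l}
\text{pair} & \text{shared coins} & \text{CI statements}\\ \hline
1,2 & A,B & (1,2\mid\{3,4\})\\
1,3 & A & (1,3\mid\{2\}),\quad (1,3\mid\{2,4\})\\
1,4 & B & (1,4\mid\{2\}),\quad (1,4\mid\{2,3\})
\end{array}
\]
Let $G^*$ have the edges $2\to1$, $2\to3$, $2\to4$ and $3\to4$ (Figure~\ref{FigMain}). Its only pairs of non-neighbors are $\{1,k\}$ with $k\in\{3,4\}$. Node $2$ is a non-collider on every path between $1$ and $k$, and one such path is $1\leftarrow2\to k$. So $G^*$ entails $(1,k\mid S)$ exactly when $2\in S$. Thus $\Ds(G^*)$ consists of the four triples in the last two rows, and $G^*$ is Markovian.

By Lemma~\ref{LemNeighbor} with $j=1$, every Markovian graph $G$ misses an entire row of the table. In particular $\GF=\emptyset$. If $G$ misses the first row, then $\Ds(G)\subseteq\Ds(G^*)$. If it misses another row, then $|\Ds(G)|\le3$. In either case $G\in\M(G^*)$ or $|\Ds(G)|<4$. Hence $G^*\in\GM$, and \eqref{EqClass} gives $\GM=\M(G^*)$.

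\item[(d)] Let $X_1=X_2=X_3$ be a single fair coin. By Lemma~\ref{LemCoins},
\[
CI(\PP)=\bigl\{(1,2\mid\{3\}),\ (1,3\mid\{2\}),\ (2,3\mid\{1\})\bigr\}.
\]
Any two of these triples separate one node from both of the others. By Lemma~\ref{LemNeighbor}, a Markovian graph therefore entails at most one rule. The chain $G^*\colon 1\to2\to3$ entails exactly $(1,3\mid\{2\})$, and the chain $2\to1\to3$ entails exactly $(2,3\mid\{1\})$. Two different classes attain the maximum, so $\GM=\emptyset$. No Markovian graph entails more rules than $G^*$, so $\M(G^*)\subseteq\GP$. \qedhere
\end{itemize}
\end{proof}

By (a) and (b), the MDR assumption identifies the true class whenever the CFC holds, and also for some distributions with no faithful graph. By (c) and (d), it is strictly stronger than P-minimality.

The three graphs exhibited in the proof are DAGs, and all other graphs enter only through Lemma~\ref{LemNeighbor}. The theorem therefore holds for any class of graphs containing the DAGs, under any separation criterion that agrees with d-separation on DAGs, never separates neighbors, and separates an isolated node from each other node given $\emptyset$. Here equivalence means entailing the same separations. This covers DAGs alone, mixed graphs under m-separation as in \cite{Z19}, and cyclic graphs under $\sigma$-separation \cite{FM}.

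\section{Appendix}

\subsection*{Strictly positive examples for Theorem~\ref{ThmMain} (b) and (d)}

Theorem~\ref{ThmMain} places no restriction on $\PP$, and our examples use deterministic relations. Here we show that (b) and (d) also hold with strictly positive distributions on finite product spaces. We use the pattern in which two variables are independent both marginally and given a common neighbor, as discussed by Ramsey, Spirtes and Zhang \cite{RSZ}.

\paragraph{The distribution.}
Let $A,B,C$ be independent and uniform on $\{0,1\}$, and set
\[
X_1=A,\qquad X_2=B,\qquad X_3=A+B+C\in\{0,1,2,3\},\qquad X_4=(A,B,C).
\]
Call $1,2,3$ the \emph{leaves}. Seven CI statements clearly hold: $(1,2\mid\emptyset)$, and the six triples $(j,k\mid S)$ in which $j,k$ are leaves and $4\in S$. There are no others.
\begin{itemize}
\item Unconditionally, and also given $X_2=0$, the events $X_1=1$ and $X_3=0$ are possible but mutually exclusive. This excludes $(1,3\mid\emptyset)$ and $(1,3\mid\{2\})$. The pair $\{2,3\}$ is symmetric.
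\item Given $X_3=1$, the events $X_1=1$ and $X_2=1$ are possible but mutually exclusive. This excludes $(1,2\mid\{3\})$.
\item For a leaf $j$, the variable $X_j$ is a function of $X_4$, so $(j,4\mid S)$ would make it a function of the other two leaves. However, $(X_1,X_2,X_3)$ can equal $(0,0,1)$ and each of $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$.
\end{itemize}
Now, independently for each leaf and with probability $\varepsilon>0$, replace its value by a fresh uniform draw from its range. The resulting distribution $\PP$ is strictly positive. The leaves remain mutually independent given $X_4$, and $X_1,X_2$ remain independent, so the seven statements persist. Each failure of a CI statement is witnessed by a non-zero value of a polynomial in the joint probabilities, so all failures persist when $\varepsilon$ is small. Fix such an $\varepsilon$.

\paragraph{The graphs.}
Let $G$ be Markovian for $\PP$, or for its marginal on $\{1,2,4\}$, and suppose that no two leaves are neighbors. By Lemma~\ref{LemNeighbor}, there is a path with nodes $1,4,2$. It is d-connecting given $\emptyset$ if $4$ is a non-collider, and given every $S\ni4$ if $4$ is a collider. Hence
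\begin{equation}
\label{EqConflict}
\text{such a $G$ cannot entail both $(1,2\mid\emptyset)$ and a rule $(1,2\mid S)$ with $4\in S$.}
\end{equation}

For (b), let $G^*$ be the star with edges $4\to1$, $4\to2$ and $4\to3$. It entails exactly the six statements with $4\in S$. A Markovian graph $G$ with at least six rules misses at most one of the seven statements, so it separates each pair of leaves by some set containing $4$. Then no two leaves are neighbors, and by \eqref{EqConflict} $G$ misses $(1,2\mid\emptyset)$. Thus $G\in\M(G^*)$. It follows that $\GF=\emptyset$ and $\GM=\M(G^*)$.

For (d), take the marginal on $\{1,2,4\}$, whose CI statements are $(1,2\mid\emptyset)$ and $(1,2\mid\{4\})$. A Markovian graph entailing both would have no edge between $1$ and $2$, and would contradict \eqref{EqConflict}. The graph $1\to4\leftarrow2$ entails exactly the first, and $1\leftarrow4\to2$ entails exactly the second. Hence both classes are P-minimal and no graph satisfies the MDR assumption.

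\end{document}
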